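\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\regret}{\mathrm{regret}}

\title{Online Submodular Maximization via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the reduction of online submodular maximization to online convex
optimization (OCO) due to Si Salem, \"Ozcan, Nikolaou, Terzi, and Ioannidis.
Their main theorem concerns weighted threshold potentials of degree $\Delta$
over a matroid: a standard OCO policy followed by swap or randomized pipage
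rounding has $\alpha$-regret $O(\sqrt T)$, where
$\alpha=1-(1-1/\Delta)^\Delta$. We give a short proof for the same algorithms
and the same $\alpha$. The original argument passes through a negative
correlation theorem and four auxiliary lemmas. Ours has one lemma, which
follows a single product along the rounding process.
\end{abstract}

\section{Introduction}

In online submodular maximization (OSM)~\cite{SGK}, a player picks an
independent set of a matroid in each of $T$ rounds, and is then paid according
to an adversarial submodular function. Since even the offline problem is
NP-hard, the player competes with a fraction $\alpha$ of the total reward of the
best fixed set. The shortfall is called the $\alpha$-regret.

Online convex optimization (OCO)~\cite{Zinkevich} is the continuous counterpart
of this game, and there simple policies achieve regret $O(\sqrt T)$ with
$\alpha=1$. Si Salem et al.~\cite{Source} connect the two games when the rewards
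are weighted threshold potentials (WTP), that is, nonnegative combinations of
truncated linear functions. Their policy runs OCO over the matroid polytope and
rounds each iterate. Most of the proof of their main theorem
\cite[Thm.~3]{Source} goes into bounding the loss from rounding. They compare a
truncated function $\min\{1,w\cdot z\}$ with the product
\begin{equation}\label{eq:p}
p(z)=\prod_{j=1}^n(1-w_jz_j).
\end{equation}
They then expand $p$ over all subsets of its variables, bound each term by the
negative correlation theorem of Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ},
and sum the terms back into a product.

This paper contributes the following.
\begin{itemize}
\item We bound the rounding loss directly. A step of either rounding scheme
raises at most one coordinate and lowers at most one, and along such a step $p$
lies below its tangent. So $p$ is a supermartingale, and neither the subset
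expansion nor the negative correlation theorem is needed
(Table~\ref{tab:compare}).
\item We deduce the full theorem: all matroids, all real weights and thresholds,
both rounding schemes, all three OCO policies, and the degree-dependent ratio.
The only fact we import is that the algorithms are well defined.
\item We show by an example that the ratio in the theorem cannot be increased.
\end{itemize}
The tools are classical, and what we offer is a shorter route through them.
Sec.~\ref{sec:related} credits their sources. Secs.~\ref{sec:prelim}
and~\ref{sec:problem} fix the notation and the problem, Sec.~\ref{sec:main}
contains the results, and Sec.~\ref{sec:ext} collects some consequences. Proofs
follow in the appendices.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lp{5.6cm}p{4.1cm}@{}}
\toprule
\textbf{Step} & \textbf{Si Salem et al.~\cite{Source}} & \textbf{This work}\\
\midrule
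$\min\{1,w\cdot x\}\ge 1-p(x)$ & Induction (Lemma 3) & Union bound\\[3pt]
$\E\,p(x)\le p(y)$ & Negative correlation, cited (Lemma 2); subset expansion, by
induction (Lemma 5); resummation (Lemma 6) & The identity~\eqref{eq:tangent}\\[3pt]
$1-p(y)\ge\alpha\min\{1,w\cdot y\}$ & Cited from~\cite{GW} (Lemma 4) &
Argument of~\cite{GW}, included\\
\bottomrule
\end{tabular}
\caption{The two analyses of rounding a fractional point $y$ to $x$. Lemma
numbers refer to the arXiv version of~\cite{Source}. The substantive saving is
in the middle row.}
\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:related}

\noindent\textbf{Concave Relaxations.}
The comparison of a truncated sum with a product, through the AM--GM inequality
and a chord, is due to Goemans and Williamson~\cite[Lemma~3.1]{GW}, and we use
their argument unchanged. Ageev and Sviridenko~\cite{AS} combine it with the
concavity of the product along exchange directions in order to round coverage
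relaxations deterministically. Our lemma is a weighted, randomized form of their
analysis. Andelman and Mansour~\cite{AM} obtain the ratio $1-1/e$ for truncated
linear functions under independent rounding.

\smallskip\noindent\textbf{Dependent Rounding.}
Randomized pipage rounding originates in \cite{Srinivasan,GKPS} and was extended
to matroids in~\cite{CCPV}. Chekuri et al.~\cite{CVZ} introduce swap rounding.
They prove negative correlation for both schemes by showing, in three cases,
that every monomial is a supermartingale \cite[Lemma~4.1]{CVZ}. Our
Definition~\ref{def:exchange} is a variant of the hypothesis of that lemma.

Two further works are close to ours. Harvey and Olver~\cite[Thm.~3.1]{HO} bypass
negative correlation by tracking functions that are concave under swaps on the
base polytope, with concentration bounds as their goal. We apply the same
principle to~\eqref{eq:p}. Si Salem, Castellano, Neglia, Pianese, and
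Araldo~\cite[Lemma~E.10]{IDN} prove $\E\,p(x)\le p(y)$ for a different scheme,
\textsc{DepRound}, using its pairwise negative correlation. We use a
deterministic tangent inequality, which needs no correlation estimate and treats
both matroid schemes at once, on the whole matroid polytope.

\smallskip\noindent\textbf{OSM via OCO.}
The policy and the theorem studied here belong to Si Salem et al.~\cite{Source}.
Nikolaou et al.~\cite{TwoStage} adapt the approach to two-stage problems.
Ananthakrishnan et al.~\cite[Prop.~E.1]{Assist} use it for assistance games, and
again justify the rounding bound through negative correlation. Algorithms for
general submodular rewards, such as that of Harvey, Liaw, and Soma~\cite{HLS},
are different policies and do not yield this theorem.

\section{Technical Preliminary}\label{sec:prelim}

\noindent\textbf{Matroids.}
We identify subsets of $[n]$ with vectors in $\{0,1\}^n$, and a matroid with its
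family $\X\subseteq\{0,1\}^n$ of independent sets. Its polytope is
$\Y=\mathrm{conv}(\X)$, and its base polytope is the convex hull of its bases.
An element in no independent set has coordinate zero throughout $\Y$ and can be
ignored. We therefore assume that $\X$ contains every unit vector $e_j$.

\smallskip\noindent\textbf{Online Convex Optimization.}
An OCO policy $\Pol_\Y$ chooses a point $y_t$ of a compact convex set $\Y$ after
seeing continuous concave rewards $f_1,\dots,f_{t-1}$. Its regret,
$\regret_T(\Pol_\Y)$, is the supremum over reward sequences of
$\max_{u\in\Y}\sum_{t=1}^T f_t(u)-\E\sum_{t=1}^T f_t(y_t)$. We consider online
gradient ascent (OGA), online mirror ascent (OMA), and
follow-the-regularized-leader (FTRL). Appendix~\ref{app:oco} defines them and,
for completeness, proves their standard guarantee.

\begin{theorem}\label{thm:oco}
If the supergradients of the rewards are uniformly bounded, then OGA, OMA, and
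FTRL with learning rate $\eta=\Theta(1/\sqrt T)$ have regret $O(\sqrt T)$.
\end{theorem}

\noindent\textbf{Weighted Threshold Potentials.}
A WTP function~\cite{SK,Source} has the form
\begin{equation}\label{eq:wtp}
f(x)=\sum_{\ell\in C}c_\ell\min\Big\{b_\ell,\ \sum_{j\in S_\ell}w_{\ell,j}x_j\Big\},
\end{equation}
with $c_\ell\ge0$, $b_\ell\in[0,\infty]$, $S_\ell\subseteq[n]$, and real weights
$0\le w_{\ell,j}\le b_\ell$. Its \emph{degree} is $\max_\ell|S_\ell|$.
Formula~\eqref{eq:wtp} also defines a concave function of a real vector, which
we again call $f$. For an integer $\Delta\ge1$, let
\[
\alpha_\Delta=1-(1-1/\Delta)^\Delta>1-1/e .
\]

\section{Problem Formulation}\label{sec:problem}

Let $\F$ be a class of nonnegative functions on $\X\subseteq\{0,1\}^n$. In round
$t$, a policy $\Pol_\X$ plays $x_t\in\X$, earns $f_t(x_t)$, and then learns
$f_t\in\F$. The quantity to be bounded is
\[
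\alpha\text{-}\regret_T(\Pol_\X)=\sup_{f_1,\dots,f_T\in\F}
\Big\{\alpha\max_{u\in\X}\sum_{t=1}^Tf_t(u)-\E\sum_{t=1}^Tf_t(x_t)\Big\}.
\]

\section{The Reduction via a Single Supermartingale}\label{sec:main}

\subsection{The Case of General Set Functions}

The \emph{rounding-augmented OCO} (RAOCO) policy of~\cite{Source} is built from
an OCO policy $\Pol_\Y$ on $\Y=\mathrm{conv}(\X)$, a random map $\Xi:\Y\to\X$,
and a concave function $\tilde f$ on $\Y$ for each $f\in\F$. In round $t$ it
obtains $y_t$ by running $\Pol_\Y$ on $\tilde f_1,\dots,\tilde f_{t-1}$, and
plays $x_t=\Xi(y_t)$ using fresh randomness. The following transfer of regret is
\cite[Thm.~2]{Source}.

\begin{theorem}\label{thm:transfer}
Let $\alpha\in(0,1]$. Suppose that every $f\in\F$ satisfies $f\le\tilde f$ on
$\X$ and $\E f(\Xi(y))\ge\alpha\tilde f(y)$ for all $y\in\Y$. Then the RAOCO
policy $\Pol_\X$ has
$\alpha\text{-}\regret_T(\Pol_\X)\le\alpha\cdot\regret_T(\Pol_\Y)$.
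\end{theorem}

This step was already immediate, and we repeat it in
Appendix~\ref{app:transfer}. The work lies in verifying the second hypothesis.

\subsection{The Case of Weighted Threshold Potentials}

For WTP rewards RAOCO takes $\tilde f=f$, so the first hypothesis holds with
equality. For the second we need only the shape of a single rounding step.

\begin{definition}\label{def:exchange}
A random map $\Xi:\Y\to\X$ is an \emph{exchange rounding} if, for each $y\in\Y$,
there are an integer $N$ and a martingale $y=z^0,z^1,\dots,z^N=\Xi(y)$ in
$[0,1]^n$, each step of which raises at most one coordinate and lowers at most
one coordinate.
\end{definition}

\begin{lemma}\label{lem:main}
If $\Xi$ is an exchange rounding and $f$ is a WTP function of degree at most
$\Delta$, then $\E f(\Xi(y))\ge\alpha_\Delta f(y)$ for every $y\in\Y$.
\end{lemma}

We prove this in Appendix~\ref{app:lemma}. That the lemma applies to the two
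matroid schemes can be read off from their descriptions, which
Appendix~\ref{app:round} recalls.

\begin{observation}\label{obs:round}
Over any matroid, swap rounding and randomized pipage rounding are exchange
roundings.
\end{observation}

The one regularity condition is the same as in~\cite{Source}.

\begin{assumption}\label{asm:lip}
The functions in $\F$ have a common Lipschitz constant $L$ on $\Y$.
\end{assumption}

Under this assumption the supergradients of~\eqref{eq:wtp} are uniformly
bounded, because the slope of $f$ in coordinate $j$ lies between $0$ and
$\sum_{\ell:\,j\in S_\ell}c_\ell w_{\ell,j}=f(e_j)-f(0)\le L\|e_j\|$. So
Theorem~\ref{thm:oco} bounds the OCO regret. Lemma~\ref{lem:main} and
Observation~\ref{obs:round} supply the remaining hypothesis of
Theorem~\ref{thm:transfer}, and the main theorem follows.

\begin{theorem}[{\cite[Thm.~3]{Source}}]\label{thm:main}
Let $\X$ be a matroid, and let $\F$ be a class of WTP functions of degree at
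most $\Delta$ that satisfies Asm.~\ref{asm:lip}. Let $\Pol_\X$ be RAOCO with
$\tilde f=f$, with swap or randomized pipage rounding, and with OGA, OMA, or
FTRL as $\Pol_\Y$. Then
\[
\alpha_\Delta\text{-}\regret_T(\Pol_\X)\le\alpha_\Delta\cdot\regret_T(\Pol_\Y)=O(\sqrt T).
\]
\end{theorem}

The ratio is printed as $(1-1/\Delta)^\Delta$ in \cite[Lemma~1]{Source}. The
values quoted in that paper, $3/4$ for $\Delta=2$ and $1-1/e$ in the limit, show
that $\alpha_\Delta$ is intended. Since $\alpha_\Delta$ is the larger number,
Theorem~\ref{thm:main} covers both readings.

\section{Extensions}\label{sec:ext}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\smallskip\noindent\textbf{Dynamic and Optimistic Settings.}
Inequality~\eqref{eq:transfer} holds for any OCO policy and any sequence of
comparators. Hence every dynamic or optimistic regret bound for $\Pol_\Y$ passes
to RAOCO with the factor $\alpha_\Delta$, as in~\cite{Source}. The bandit result
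of that paper concerns a different algorithm, which we do not treat.

\smallskip\noindent\textbf{Other Roundings.}
The proof of Lemma~\ref{lem:main} uses $\Xi$ only through the inequality
$\E\,p(x)\le p(y)$. This inequality also holds whenever
$\E\prod_{j\in S}(1-x_j)\le\prod_{j\in S}(1-y_j)$ for all $S\subseteq[n]$, since
writing $1-w_jz_j=(1-w_j)+w_j(1-z_j)$ makes $p$ a nonnegative combination of such
products. This is the argument of~\cite{Source}. It recovers their Lemma~1 under
the form of negative correlation that their proof uses.

\smallskip\noindent\textbf{Tightness.}
Let $\X$ be the partition matroid on a $\Delta\times\Delta$ grid that allows one
entry per row, and let every reward be
$f(x)=\sum_{j}\min\{1,\sum_i x_{ij}\}$. The diagonal earns $\Delta$ per round.
Start OGA at the point $y$ whose entries all equal $1/\Delta$. The all-ones
vector is both a supergradient of $f$ and an outer normal of $\Y$ at $y$, so with
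this supergradient OGA never moves. Both roundings stay in the base polytope, so
each of their steps is confined to one row. Each column product
$\prod_i(1-z_{ij})$ is therefore a martingale, and
$\E f(x_t)=\alpha_\Delta\Delta$. Thus the $\alpha$-regret of this policy is
linear in $T$ for every $\alpha>\alpha_\Delta$.

\section{Conclusion}

The reduction of Si Salem et al.\ needs two properties of the rounding: its steps
have mean zero, and no step moves two coordinates in the same direction. The
matroid serves only to guarantee that such a rounding exists. Given these
properties, the ratio $1-(1-1/\Delta)^\Delta$ follows from one identity and one
line of elementary inequalities.

\appendix

\section{Online Convex Optimization}\label{app:oco}

This appendix is standard material. The joint treatment of OMA and FTRL follows
Juditsky, Kwon, and Moulines~\cite{JKM}.

\smallskip\noindent\textbf{The Policies.}
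Let $\Phi$ be the mirror map of OMA or the regularizer of FTRL, assumed
$\rho$-strongly convex for a norm $\|\cdot\|$. For FTRL put $\Y^\circ=\Y$. For
OMA let $\Y^\circ$ be the intersection of $\Y$ with the open convex domain on
which $\Phi$ is differentiable. By the definition of a mirror map, $\Y^\circ$ is
dense in $\Y$. With $g_t$ a supergradient of $f_t$ at $y_t$, the update is
\[
y_{t+1}=\operatorname*{argmax}_{v\in\Y^\circ}\big\{(\theta_t+\eta g_t)\cdot v-\Phi(v)\big\},
\qquad
\theta_t=\begin{cases}\nabla\Phi(y_t)&\text{for OMA},\\
\eta\sum_{s<t}g_s&\text{for FTRL}.\end{cases}
\]
FTRL starts at the minimizer of $\Phi$ on $\Y$, and OMA at a point of $\Y^\circ$.
OGA is OMA with $\Phi=\frac12\|\cdot\|_2^2$. Put
$H_t(v)=\Phi(v)-\Phi(y_t)-\theta_t\cdot(v-y_t)$. As in~\cite{Source}, $\Phi$ is
chosen so that the maximizers exist and $H_1\le D^2$ on $\Y^\circ$ for some
constant $D$.

\begin{proof}[Proof of Theorem~\ref{thm:oco}]
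Let $G$ bound the dual norms of the $g_t$, and fix $u\in\Y^\circ$. For both
policies $y_t$ minimizes $H_t$ on $\Y^\circ$, so
$H_t(v)\ge\frac\rho2\|v-y_t\|^2$ there. Moreover,
\[
\eta g_t\cdot(u-y_{t+1})\le(\theta_{t+1}-\theta_t)\cdot(u-y_{t+1})
=H_t(u)-H_{t+1}(u)-H_t(y_{t+1}).
\]
The inequality is an equality for FTRL, and is the first-order optimality
condition of $y_{t+1}$ for OMA. Add to it
$\eta g_t\cdot(y_{t+1}-y_t)\le\frac\rho2\|y_{t+1}-y_t\|^2+\frac{\eta^2G^2}{2\rho}$
and use concavity to get
\[
\eta\big(f_t(u)-f_t(y_t)\big)\le\eta g_t\cdot(u-y_t)
\le H_t(u)-H_{t+1}(u)+\frac{\eta^2G^2}{2\rho}.
\]
Summing over $t$ bounds the regret against $u$ by
$D^2/\eta+\eta G^2T/(2\rho)=O(\sqrt T)$. The bound extends to all $u\in\Y$ by
continuity.
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\begin{proof}
Conditioning on $y_t$ gives $\E f_t(x_t)\ge\alpha\,\E\tilde f_t(y_t)$. Hence, for
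any $u_1,\dots,u_T\in\X\subseteq\Y$,
\begin{equation}\label{eq:transfer}
\alpha\sum_t f_t(u_t)-\E\sum_t f_t(x_t)
\le\alpha\Big(\sum_t\tilde f_t(u_t)-\E\sum_t\tilde f_t(y_t)\Big).
\end{equation}
When all $u_t$ are equal, the right side is at most
$\alpha\cdot\regret_T(\Pol_\Y)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
By linearity it suffices to treat one term of~\eqref{eq:wtp}. An infinite
threshold can be replaced by the sum of the weights without changing the term on
$[0,1]^n$, and a term with threshold zero vanishes there. After scaling, the term
is thus $\min\{1,w\cdot z\}$, where $w\in[0,1]^n$ has at most $\Delta$ nonzero
entries. Let $x=\Xi(y)$ and $p(z)=\prod_j(1-w_jz_j)$.

Consider a step $z\to z+\delta$ of the martingale. If it changes two coordinates
$i$ and $j$, then $\delta_i\delta_j<0$, and multiplying out their two factors
gives
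\begin{equation}\label{eq:tangent}
p(z+\delta)-p(z)-\nabla p(z)\cdot\delta
=\delta_i\delta_j\,w_iw_j\prod_{h\ne i,j}(1-w_hz_h)\le0 .
\end{equation}
If it changes fewer, the left side is zero. Given the past, the term
$\nabla p(z)\cdot\delta$ has mean zero, so no step increases the expectation of
$p$. With $m=\min\{1,w\cdot y\}$, we obtain
\[
1-\E\min\{1,w\cdot x\}\ \le\ \E\,p(x)\ \le\ p(y)\ \le\
\Big(1-\frac m\Delta\Big)^{\Delta}\ \le\ 1-\alpha_\Delta m .
\]
The first inequality is the union bound: $1-p(x)$ is the probability of a union
of independent events of probabilities $w_jx_j$. The second was just shown. The
third is AM--GM for the factors of $p(y)$ with $w_j>0$, padded with ones to
$\Delta$ factors; their mean is $1-(w\cdot y)/\Delta\le1-m/\Delta$. The fourth
holds because $(1-m/\Delta)^\Delta$ is convex on $[0,1]$ and agrees with
$1-\alpha_\Delta m$ at both endpoints. Hence
$\E\min\{1,w\cdot x\}\ge\alpha_\Delta m$.
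\end{proof}

\section{Swap and Pipage Rounding}\label{app:round}

We recall the two algorithms from \cite[Sec.~3 and Apps.~A--B]{CVZ} and check
Observation~\ref{obs:round}. From that paper we take only their descriptions and
the fact that they are well defined: each stays in $\Y$ and stops at a point of
$\X$ after a bounded number of moves. Appending zero moves makes this number
deterministic.

\smallskip\noindent\textbf{Swap Rounding.}
The current point $z$ is stored as a convex combination of bases, which are
merged two at a time.\footnote{The summary in \cite[App.~F]{Source} describes a
merge as one choice between two whole bases. The algorithm of~\cite{CVZ}, which
\cite[Lemma~2]{Source} invokes, merges one exchange at a time as described here.}
Let $B$ and $B'$ be the bases being merged, with coefficients $\beta$ and
$\beta'$. While $B\ne B'$, the algorithm finds $i\in B\setminus B'$ and
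$j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are both bases. With
probability $\beta/(\beta+\beta')$ it replaces $B'$ by $B'-j+i$, which moves $z$
by $\beta'(e_i-e_j)$. Otherwise it replaces $B$ by $B-i+j$, which moves $z$ by
$-\beta(e_i-e_j)$. The move has mean zero, raises one coordinate, and lowers one.

A general point of $\Y$ is a convex combination of independent sets. These are
padded to bases with dummy elements, which are deleted at the end. Deleting
coordinates preserves the conditions of Definition~\ref{def:exchange}.

\smallskip\noindent\textbf{Randomized Pipage Rounding.}
At a point $z$ of the base polytope, the algorithm selects two fractional
coordinates $i$ and $j$. The line through $z$ in direction $e_i-e_j$ meets the
polytope in a segment with endpoints $z+a(e_i-e_j)$ and $z-a'(e_i-e_j)$, where
$a,a'\ge0$. The algorithm moves to these endpoints with probabilities
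$a'/(a+a')$ and $a/(a+a')$ respectively, and stays at $z$ if $a=a'=0$.

A general point of $\Y$ first goes through a preliminary phase. Each move of that
phase sets one coordinate $z_i$ to its largest feasible value $v$ with
probability $z_i/v$, and to zero otherwise; zero coordinates are then deleted
from the matroid. In both phases every move has mean zero, raises at most one
coordinate, and lowers at most one. This proves
Observation~\ref{obs:round}.\qed

\end{document}
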